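# Second-Order Bilevel Optimization with a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, Chen and Lui (2026) showed that their fully second-order bilevel approximation method (FSBA) reaches an approximate second-order stationary point of a nonconvex-strongly-convex bilevel problem with $\tilde{\mathcal O}(\kappa^{3}\epsilon^{-1.5})$ gradient calls and $\mathcal O(\kappa^{2.5}\epsilon^{-1.5})$ Hessian calls. We give a short, self-contained proof of this theorem, with the same algorithm, assumptions and rates. We write the Hessian of the penalty proxy as a product of three matrices, each bounded and Lipschitz jointly in the outer variable and the inverse penalty. The derivative estimates on the proxy, which the original proof imports from three earlier papers, then follow from the product rule for Lipschitz maps. Beyond calculus, we quote only the textbook rate of accelerated gradient descent. The same lemmas prove the convergence theorem for the lazy variant LFSBA.

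## 1. Introduction

Our subject is the bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

in which $g(x,\cdot)$ is strongly convex. Hyperparameter tuning and meta-learning are typical instances (Franceschi et al., 2018).

The Hessian of $\varphi$ involves third derivatives of $g$. They can be avoided by working with the proxy of Kwon et al. (2023a),

$$
\mathcal L^*_\lambda(x):=\min_y\mathcal L_\lambda(x,y),\qquad \mathcal L_\lambda(x,y):=f(x,y)+\lambda\big(g(x,y)-g(x,y^*(x))\big).\tag{2}
$$

FSBA applies the cubic-regularized Newton method of Nesterov and Polyak (2006) to this proxy. Its guarantee is Theorem 3.4 of Yang et al. (2026). Bi et al. (2026) later obtained the $\epsilon^{-1.5}$ rate without a logarithmic factor, but their methods evaluate third derivatives of $g$ and so use a stronger oracle.

The hard part of analyzing FSBA is to show that $\nabla^2\mathcal L_\lambda^*$ is Lipschitz uniformly in $\lambda$, and that the derivatives of $\mathcal L_\lambda^*$ approach those of $\varphi$. Both facts require cancellation between terms of size $\lambda$. Yang et al. quote them from earlier work. Kwon et al. (2023a) bounded the gradient error. Chen et al. (2025a) proved the Lipschitz estimate and an $\mathcal O(\kappa^6/\lambda)$ Hessian error through computations with third derivatives. Chen et al. (2025b, Lemma 3.2 and Remark 3.2) sharpened that error to $\mathcal O(\kappa^5/\lambda)$ using the multivariate Faà di Bruno formula. This prompts a question:

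*Is there one formula that displays the cancellation and yields all of these estimates?*

There is. Put $\sigma=1/\lambda$, and let $z_\sigma(x)$ be the pair $(x,y)$ in which $y$ minimizes $(g+\sigma f)(x,\cdot)$. We show that

$$
\nabla^2\mathcal L^*_\lambda=(\partial_xz_0)^{\top}\left[\nabla^2f(z_\sigma)+\frac{\nabla^2g(z_\sigma)-\nabla^2g(z_0)}{\sigma}\right]\partial_xz_\sigma .
$$

The large parameter survives only in a difference quotient, which is an average of derivatives. We therefore differentiate the lower-level solution just once. We never expand $\nabla^2\varphi$ or take a third derivative of the proxy. Table 1 compares the two proofs.

**Table 1.** Ingredients of the convergence theorem for FSBA.

| Ingredient | Yang et al. (2026) | This paper |
|---|---|---|
| Gradient error, Hessian error and Hessian smoothness of the proxy | Quoted from three papers | One factorization and the product rule |
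| Error of the Hessian estimator | Term-by-term perturbation of blocks and inverses | The identity behind that factorization |
| Outer iterations | Quoted from Luo et al. (2022) | Proved from Taylor's formula |
| Total inner iterations | AM–GM on a product of step-dependent terms | One bound valid for every step |

Several ideas used here are borrowed. Viewing the proxy as a difference quotient in $\sigma$ follows Kwon et al. (2023b) and Chen et al. (2025b), and the latter also reach $\nabla^2\varphi$ by letting $\sigma\to0$. Our Schur complement identity is the matrix form of Alessandrini's identity in inverse problems (Alessandrini, 1988). The bounded-Lipschitz norm in Appendix B.3 is classical. The cubic-step argument is that of Nesterov and Polyak (2006) and Luo et al. (2022), and the warm-start induction is that of Luo et al. and Yang et al. The treatment of stale Hessians follows Doikov et al. (2023). Our contribution is the factorization and the resulting proof of the proxy estimates.

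**Paper organization.** Section 2 fixes the setting and Section 3 factors the proxy Hessian. Section 4 gives the main theorem, Section 5 treats the lazy variant, and Section 6 concludes. The appendices contain complete proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\operatorname{Lip}(u)$ for the Lipschitz constant of a map $u$. Subscripts $x$ and $y$ select blocks of vectors and matrices. The notation $\mathcal O$ hides absolute constants, and $\tilde{\mathcal O}$ also hides logarithms. The hypotheses are those of Yang et al.

**Assumption 2.1.** There are positive constants $\mu,C,\ell,\rho,\nu$ such that:

- (a) $f$ is twice differentiable, $g$ is three times differentiable, and every $g(x,\cdot)$ is $\mu$-strongly convex;
- (b) $f,\nabla f,\nabla^2f$ are Lipschitz in $(x,y)$ with constants $C,\ell,\rho$, respectively;
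- (c) $\nabla g,\nabla^2g,\nabla^3g$ are Lipschitz in $(x,y)$ with constants $\ell,\rho,\nu$, respectively;
- (d) $\varphi^*:=\inf\varphi>-\infty$.

This assumption is in force throughout. Set $\bar\ell:=\max\{C,\ell,\rho,\nu\}$ and $\kappa:=\bar\ell/\mu$. Since $\mu\le\ell$, we have $\kappa\ge1$.

**Definition 2.2.** A point $x$ is an $(\epsilon,\tau)$-second-order stationary point (SOSP) of $F$ if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\tau I$.

For $0\le\sigma\le\mu/(2\ell)$, let $h_\sigma:=g+\sigma f$. Then $\sigma\le\frac12$, and at every point

$$
\nabla^2_{yy}h_\sigma\succeq\tfrac\mu2I,\qquad\|\nabla^2h_\sigma\|\le(1+\sigma)\ell\le\tfrac32\ell.\tag{3}
$$

On the convex set $\mathcal D:=\mathbb R^{d_x}\times[0,\mu/(2\ell)]$ we may therefore define

$$
z(x,\sigma):=\big(x,\ \arg\min_yh_\sigma(x,y)\big),\qquad A(x,\sigma):=\nabla^2h_\sigma(z(x,\sigma)).
$$

We always take $\lambda\ge2\ell/\mu$, and write $y_\lambda^*(x)$ for the minimizer in (2). For $\sigma=1/\lambda$ we have $z(x,\sigma)=(x,y^*_\lambda(x))$, $z(x,0)=(x,y^*(x))$, and

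$$
\mathcal L^*_\lambda(x)=\lambda\big[h_\sigma(z(x,\sigma))-h_0(z(x,0))\big].\tag{4}
$$

## 3. Factorization of the Proxy Hessian

For a symmetric block matrix $X$ with $X_{yy}$ invertible, define

$$
P(X):=\begin{pmatrix}I\\-X_{yy}^{-1}X_{yx}\end{pmatrix},\qquad S(X):=X_{xx}-X_{xy}X_{yy}^{-1}X_{yx}.
$$

A difference of two Schur complements factors exactly.

**Lemma 3.1.** For any two such matrices, $S(X)-S(Y)=P(Y)^\top(X-Y)P(X)$.

The Hessian of a partial minimum is a Schur complement, so this identity applies to (4).

**Lemma 3.2.** The map $z$ is continuously differentiable on $\mathcal D$, with

$$
\partial_xz=P(A),\quad\partial_\sigma z=\begin{pmatrix}0\\-A_{yy}^{-1}\nabla_yf(z)\end{pmatrix},\quad\|\partial_xz\|\le4\kappa,\quad\|\partial_\sigma z\|\le2\kappa.\tag{5}
$$

For $j=1,2$ and $(x,\sigma)\in\mathcal D$, let

$$
W_j(x,\sigma):=\nabla^jf(z(x,\sigma))+\int_0^1\nabla^{j+1}g(z(x,\tau\sigma))\big[(\partial_\sigma z)(x,\tau\sigma)\big]\,d\tau,\tag{6}
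$$

and set

$$
G(x,\sigma):=[W_1(x,\sigma)]_x,\qquad Q(x,\sigma):=\partial_xz(x,0)^\top\,W_2(x,\sigma)\,\partial_xz(x,\sigma).\tag{7}
$$

Then $\nabla\mathcal L^*_\lambda(x)=G(x,1/\lambda)$ and $\nabla^2\mathcal L^*_\lambda(x)=Q(x,1/\lambda)$.

Formulas (5)–(7) contain no division by $\sigma$, and we will see that $G$ and $Q$ are Lipschitz on all of $\mathcal D$. Varying $x$ then gives the smoothness of the proxy, and varying $\sigma$ gives its accuracy.

**Proposition 3.3.** The function $\varphi$ is twice continuously differentiable. For every $\lambda\ge2\ell/\mu$ and every $x$:

- (a) $0\le\varphi(x)-\mathcal L^*_\lambda(x)\le2\bar\ell\kappa/\lambda$;
- (b) $\nabla^2\mathcal L_\lambda^*$ is $\bar\rho$-Lipschitz, where $\bar\rho:=c\,\bar\ell\kappa^5$ for an absolute constant $c$;
- (c) $\|\nabla\mathcal L^*_\lambda(x)-\nabla\varphi(x)\|=\mathcal O(\bar\ell\kappa^3/\lambda)$ and $\|\nabla^2\mathcal L^*_\lambda(x)-\nabla^2\varphi(x)\|=\mathcal O(\bar\ell\kappa^5/\lambda)$.

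## 4. Fully Second-Order Bilevel Approximation

### 4.1. The FSBA Method

With $\sigma=1/\lambda$, the estimators of Yang et al. can be written as

$$
\begin{aligned}
\mathbf g(x;y,w)&:=\lambda\big[\nabla_xh_\sigma(x,y)-\nabla_xh_0(x,w)\big],\\
\mathbf H(x;y,w)&:=\lambda\big[S(\nabla^2h_\sigma(x,y))-S(\nabla^2h_0(x,w))\big].
\end{aligned}\tag{8}
$$

The points $y$ and $w$ come from accelerated gradient descent. The routine $\operatorname{AGD}(h,u_0,K,\ell_h,\kappa_h)$ starts from $\tilde u_0=u_0$ and returns the point $u_K$ defined by

$$
u_{k+1}=\tilde u_k-\frac{\nabla h(\tilde u_k)}{\ell_h},\qquad\tilde u_{k+1}=u_{k+1}+\frac{\sqrt{\kappa_h}-1}{\sqrt{\kappa_h}+1}(u_{k+1}-u_k).
$$

**Algorithm 1** (FSBA; Yang et al., 2026). Given $x_0$, set $y_{-1}=w_{-1}=0$. For $t=0,\dots,T-1$:

1. Let $w_t=\operatorname{AGD}(g(x_t,\cdot),w_{t-1},K_t,\ell,\kappa)$.
2. Let $y_t=\operatorname{AGD}(\mathcal L_\lambda(x_t,\cdot),y_{t-1},K_t,(1+\lambda)\ell,3\kappa)$.
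3. Let $\mathbf g_t=\mathbf g(x_t;y_t,w_t)$ and $\mathbf H_t=\mathbf H(x_t;y_t,w_t)$.
4. Let $s_t$ be a global minimizer of $\mathbf g_t^\top s+\frac12s^\top\mathbf H_ts+\frac M6\|s\|^3$, and let $x_{t+1}=x_t+s_t$.
5. If $\|s_t\|\le\frac12\sqrt{\epsilon/M}$, stop and return $\hat x=x_{t+1}$.

Let $\Delta:=\varphi(x_0)-\varphi^*$. We assume $\Delta>0$, since otherwise $x_0$ is a global minimizer. Given tolerances $\alpha,\beta>0$, the parameters are

$$
\begin{gathered}
\lambda=\max\Big\{\frac{2\ell}\mu,\frac{\bar\ell\kappa^2}\Delta,\frac{\bar\ell\kappa^3}\epsilon,\frac{\bar\ell\kappa^5}{\sqrt{M\epsilon}}\Big\},\qquad
C_2=(1+\lambda)\rho\Big(1+\frac{2(1+\lambda)\ell}{\lambda\mu}\Big)^2,\\
\tilde\epsilon=\min\Big\{\frac\alpha{4\lambda\ell},\frac\beta{2C_2}\Big\},\qquad
K_t=\Big\lceil2\sqrt{3\kappa}\,\log_+\frac{\sqrt{3\kappa+1}\,D_t}{\tilde\epsilon}\Big\rceil.
\end{gathered}\tag{9}
$$

Here $\log_+u:=\log\max\{1,u\}$, $D_0:=R:=\max\{\|y^*(x_0)\|,\|y_\lambda^*(x_0)\|\}$, and $D_t:=\tilde\epsilon+4\kappa\|s_{t-1}\|$ for $t\ge1$.

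These are the choices of Yang et al., with their standing requirement $\lambda\ge2\ell/\mu$ written into the maximum. That entry is redundant whenever $\epsilon\le\bar\ell\kappa^2/2$.

### 4.2. Convergence Analysis of FSBA

The first lemma says that the inner loops achieve the requested tolerances.

**Lemma 4.1.** With the parameters (9), and for arbitrary steps $s_t=x_{t+1}-x_t$, every iteration satisfies

$$
\|\mathbf g(x_t;y_t,w_t)-\nabla\mathcal L^*_\lambda(x_t)\|\le\alpha,\qquad\|\mathbf H(x_t;y_t,w_t)-\nabla^2\mathcal L^*_\lambda(x_t)\|\le\beta.
$$

The second describes one cubic step taken with inexact derivatives.

**Lemma 4.2.** Let $F$ have an $M$-Lipschitz Hessian. Suppose that $\|\mathbf g-\nabla F(x)\|\le\alpha$, and that $\mathbf H$ is symmetric with $\|\mathbf H-\nabla^2F(x)\|\le\beta$. Let $s$ be a global minimizer of $q(u):=\mathbf g^\top u+\frac12u^\top\mathbf Hu+\frac M6\|u\|^3$, and let $a=\|s\|$. Then

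$$
F(x+s)-F(x)\le-\tfrac M{12}a^3+\alpha a+\tfrac\beta2a^2,\tag{10}
$$

$$
\|\nabla F(x+s)\|\le Ma^2+\alpha+\beta a,\qquad\nabla^2F(x+s)\succeq-\big(\tfrac32Ma+\beta\big)I.\tag{11}
$$

Thus a long step decreases the proxy, and a short step ends at an approximate SOSP. This gives the main theorem.

**Theorem 4.3** (Theorem 3.4 of Yang et al., 2026). Let $\epsilon>0$ and $M\ge\bar\rho$. Run Algorithm 1 with the parameters (9), where

$$
\alpha=\frac\epsilon{192},\qquad\beta=\frac{\sqrt{M\epsilon}}{48},\qquad T=\big\lceil576\,\Delta\sqrt M\epsilon^{-1.5}\big\rceil.
$$

Then the stopping test is met, and $\hat x$ is an $(\mathcal O(\epsilon),\mathcal O(\sqrt{M\epsilon}))$-SOSP of $\varphi$. The algorithm makes $\tilde{\mathcal O}(\sqrt\kappa\,T)$ first-order and $\mathcal O(T)$ second-order oracle calls.

In particular, for $M=\Theta(\bar\rho)$ the output is an $(\mathcal O(\epsilon),\mathcal O(\kappa^{2.5}\bar\ell^{0.5}\epsilon^{0.5}))$-SOSP of $\varphi$. Up to the rounding of $T$, the two complexities are then

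$$
\tilde{\mathcal O}(\Delta\kappa^3\bar\ell^{0.5}\epsilon^{-1.5})\qquad\text{and}\qquad\mathcal O(\Delta\kappa^{2.5}\bar\ell^{0.5}\epsilon^{-1.5}).
$$

The original statement suppresses the factor $\Delta$ in these two bounds.

## 5. Lazy Fully Second-Order Bilevel Approximation

The lazy method needs no further lemmas. Fix an integer $m\ge1$ and let $\pi(t):=m\lfloor t/m\rfloor$. LFSBA is Algorithm 1 with two changes. It uses $\mathbf H_t=\mathbf H(x_{\pi(t)};y_{\pi(t)},w_{\pi(t)})$, and it stops when

$$
\sqrt{M\epsilon}\ge\frac{288}{287}\Big(\frac{M+2\bar\rho}{\sqrt2}\|s_t\|+\bar\rho\|x_t-x_{\pi(t)}\|\Big).\tag{12}
$$

**Theorem 5.1** (Theorem 4.3 of Yang et al., 2026). Let $\epsilon>0$ and $M\ge8m\bar\rho$. Run LFSBA with the parameters (9), where

$$
\alpha=\frac\epsilon{576},\qquad\beta=\frac{\sqrt{M\epsilon}}{288},\qquad T=\big\lceil2700\,\Delta\sqrt M\epsilon^{-1.5}\big\rceil.
$$

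Then the stopping test is met, and $\hat x$ is an $(\mathcal O(\epsilon),\mathcal O(\sqrt{M\epsilon}))$-SOSP of $\varphi$. The algorithm makes $\tilde{\mathcal O}(\sqrt\kappa\,T)$ first-order and $\mathcal O(1+T/m)$ second-order oracle calls.

For $M=\Theta(m\bar\rho)$, up to the rounding of $T$, these counts are $\tilde{\mathcal O}(\Delta\kappa^3\bar\ell^{0.5}m^{0.5}\epsilon^{-1.5})$ and $\mathcal O(1+\Delta\kappa^{2.5}\bar\ell^{0.5}m^{-0.5}\epsilon^{-1.5})$.

## 6. Conclusion

The cancellation behind the second-order theory of the penalty proxy is an exact identity for Schur complements. After it is applied, the product rule gives the smoothness and accuracy of the proxy with the required powers of $\kappa$. The same identity controls the Hessian estimator, and the guarantees for FSBA and LFSBA follow by the usual descent argument.

## References

- Alessandrini, G. Stable determination of conductivity by boundary measurements. *Applicable Analysis*, 27:153–172, 1988.
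- Bi, J., Li, J., Hong, M., and Zhang, S. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
- Bubeck, S. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4):231–357, 2015.
- Chen, L., Ma, Y., and Zhang, J. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *Journal of Machine Learning Research*, 2025a. arXiv:2306.14853.
- Chen, L., Li, J., Chayti, E. M., and Zhang, J. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025b.
- Doikov, N., Chayti, E. M., and Jaggi, M. Second-order optimization with lazy Hessians. *ICML*, 2023.
- Franceschi, L., Frasconi, P., Salzo, S., Grazzi, R., and Pontil, M. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.
- Kwon, J., Kwon, D., Wright, S., and Nowak, R. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023a.
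- Kwon, J., Kwon, D., Wright, S., and Nowak, R. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753, 2023b.
- Luo, L., Li, Y., and Chen, C. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- Nesterov, Y. and Polyak, B. T. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205, 2006.
- Yang, S., Liu, C., Chen, L., and Lui, J. C. S. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.

## A. A Useful Lemma

The following is the only optimization result that we quote.

**Lemma A.1** (Nesterov's rate; Bubeck, 2015, Theorem 3.18). Let $h$ have an $\ell_h$-Lipschitz gradient and be $(\ell_h/\kappa_h)$-strongly convex, with minimizer $u^*$. Then $u_K=\operatorname{AGD}(h,u_0,K,\ell_h,\kappa_h)$ satisfies

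$$
h(u_K)-h(u^*)\le\tfrac12(\ell_h+\ell_h/\kappa_h)\,e^{-K/\sqrt{\kappa_h}}\|u_0-u^*\|^2.
$$

By strong convexity, it follows that $\|u_K-u^*\|\le\sqrt{\kappa_h+1}\,e^{-K/(2\sqrt{\kappa_h})}\|u_0-u^*\|$.

## B. The Proofs for Section 3

### B.1. The Proof of Lemma 3.1

We have $XP(X)=\binom{S(X)}{0}$, and the top block of $P(Y)$ is $I$. Hence $P(Y)^\top XP(X)=S(X)$. Exchanging $X$ and $Y$ and transposing gives $P(Y)^\top YP(X)=S(Y)$. Subtract the two equations. ∎

### B.2. The Proof of Lemma 3.2

The map $\nabla_yh_\sigma(x,y)$ is $C^1$ in $(x,y,\sigma)$, and its Jacobian in $y$ is invertible by (3). The implicit function theorem, applied to $\nabla_yh_\sigma(z)=0$, shows that $z$ is $C^1$ and gives the two formulas in (5). By (3),

$$
\|\partial_xz\|\le1+3\ell/\mu\le4\kappa,\qquad\|\partial_\sigma z\|\le2C/\mu\le2\kappa.
$$

Since $\nabla_yh_\sigma(z)=0$, the function $x\mapsto h_\sigma(z(x,\sigma))$ has gradient $\nabla_xh_\sigma(z)$. Its Hessian is therefore $(A_{xx}\ \ A_{xy})P(A)=S(A)$. For $\sigma=1/\lambda$, equation (4) now gives

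$$
\begin{aligned}
\nabla\mathcal L_\lambda^*(x)&=\lambda\big[\nabla_xh_\sigma(z(x,\sigma))-\nabla_xh_0(z(x,0))\big],\\
\nabla^2\mathcal L_\lambda^*(x)&=\lambda\big[S(A(x,\sigma))-S(A(x,0))\big].
\end{aligned}\tag{13}
$$

The fundamental theorem of calculus, applied to $\tau\mapsto\nabla^jg(z(x,\tau\sigma))$, turns (6) into

$$
W_j(x,\sigma)=\lambda\big[\nabla^jh_\sigma(z(x,\sigma))-\nabla^jh_0(z(x,0))\big].
$$

For $j=1$, this identifies the first line of (13) with $G(x,\sigma)$. For $j=2$, it says that $W_2(x,\sigma)=\lambda[A(x,\sigma)-A(x,0)]$. Lemma 3.1 then identifies the second line with $Q(x,\sigma)$. ∎

### B.3. The Proof of Proposition 3.3

**(a)** The penalty term in (2) is nonnegative and vanishes at $y^*(x)$. With $\sigma=1/\lambda$, this gives

$$
f(z(x,\sigma))\le\mathcal L_\lambda^*(x)\le f(z(x,0))=\varphi(x).
$$

By (5), the two ends differ by at most $2C\kappa\sigma\le2\bar\ell\kappa/\lambda$.

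**(b)** For a vector-, matrix- or tensor-valued map $u$ on $\mathcal D$, define the norm

$$
N(u):=\sup_{\mathcal D}\|u\|+\kappa^{-2}\operatorname{Lip}(u).
$$

The product rule $\operatorname{Lip}(uv)\le\sup\|u\|\operatorname{Lip}(v)+\operatorname{Lip}(u)\sup\|v\|$ gives

$$
N(uv)\le N(u)N(v),
$$

both for matrix products and for a tensor applied to a vector. Passing to a block does not increase $N$. Neither does the substitution $(x,\sigma)\mapsto(x,\tau\sigma)$ with $\tau\in[0,1]$, which is a $1$-Lipschitz map of $\mathcal D$ into itself.

By (5) and the convexity of $\mathcal D$, the map $z$ is $6\kappa$-Lipschitz. Each $U\in\{\nabla f,\nabla^2f,\nabla^2g,\nabla^3g\}$ is bounded by $\bar\ell$ and is $\bar\ell$-Lipschitz. Hence

$$
\operatorname{Lip}(U\circ z)\le6\bar\ell\kappa,\qquad N(U\circ z)\le7\bar\ell.
$$

Since $\sigma\le\frac12$, the map $A=\nabla^2g(z)+\sigma\nabla^2f(z)$ has $\operatorname{Lip}(A)\le10\bar\ell\kappa$ and $N(A)\le12\bar\ell$. From (3) and the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ we get

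$$
N(A_{yy}^{-1})\le\frac2\mu+\frac1{\kappa^2}\cdot\frac4{\mu^2}\cdot10\bar\ell\kappa=\frac{42}\mu.
$$

Now multiply these bounds as prescribed by (5), then (6), then (7):

$$
N(\partial_xz),\,N(\partial_\sigma z)=\mathcal O(\kappa),\qquad N(W_1),\,N(W_2)=\mathcal O(\bar\ell\kappa),\qquad N(Q)=\mathcal O(\bar\ell\kappa^3).
$$

Since $\operatorname{Lip}(u)\le\kappa^2N(u)$, we conclude that on $\mathcal D$

$$
\operatorname{Lip}(G)=\mathcal O(\bar\ell\kappa^3),\qquad\operatorname{Lip}(Q)=\mathcal O(\bar\ell\kappa^5).\tag{14}
$$

Fixing $\sigma=1/\lambda$ in the second bound proves (b).

**(c)** Let $\lambda\to\infty$. By (a), Lemma 3.2 and (14), the function $\mathcal L_\lambda^*$, its gradient and its Hessian converge uniformly to $\varphi$, $G(\cdot,0)$ and $Q(\cdot,0)$, respectively. Uniform convergence of the derivatives implies that $\varphi$ is $C^2$, with $\nabla\varphi=G(\cdot,0)$ and $\nabla^2\varphi=Q(\cdot,0)$. Applying (14) to the points $(x,1/\lambda)$ and $(x,0)$ proves (c). ∎

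## C. The Proofs for Section 4

### C.1. The Proof of Lemma 4.1

By (3), Lemma A.1 applies to both inner problems, with $\kappa_h\le3\kappa$. By the choice of $K_t$, an initial distance of at most $D_t$ from the minimizer is reduced to at most $\tilde\epsilon$.

At $t=0$, both initial distances are at most $R=D_0$. If both errors at time $t-1$ are at most $\tilde\epsilon$, then both initial distances at time $t$ are at most $D_t$, because $y^*$ and $y_\lambda^*$ are $4\kappa$-Lipschitz by (5). By induction,

$$
\|y_t-y_\lambda^*(x_t)\|\le\tilde\epsilon,\qquad\|w_t-y^*(x_t)\|\le\tilde\epsilon\qquad\text{for all }t.
$$

Let $\sigma=1/\lambda$, and let $h$ be either $h_0$ or $h_\sigma$. The map $\lambda\nabla_xh$ is $2\lambda\ell$-Lipschitz. The map $\nabla^2h$ is $(1+\sigma)\rho$-Lipschitz, and $\|P(\nabla^2h)\|\le1+2(1+\sigma)\ell/\mu$ by (3). Lemma 3.1 therefore shows that $\lambda S(\nabla^2h)$ is $C_2$-Lipschitz.

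By (13), the estimators (8) are exact at $(y,w)=(y_\lambda^*(x),y^*(x))$. Their errors at $(x_t;y_t,w_t)$ are thus at most $4\lambda\ell\tilde\epsilon\le\alpha$ and $2C_2\tilde\epsilon\le\beta$. ∎

### C.2. The Proof of Lemma 4.2

Put $B:=\mathbf H+\frac M2aI$. The condition $\nabla q(s)=0$ reads $\mathbf g=-Bs$.

We first check that $B\succeq0$. If $s=0$, this is the second-order necessary condition for $q$. Otherwise, every $u$ with $\|u\|=a$ satisfies

$$
0\le q(u)-q(s)=\tfrac12(u-s)^\top B(u-s).
$$

Every vector not orthogonal to $s$ is a multiple of some such $u-s$. These vectors are dense, so $B\succeq0$.

It follows that

$$
\mathbf g^\top s+\tfrac12s^\top\mathbf Hs=-\tfrac12s^\top Bs-\tfrac M4a^3\le-\tfrac M4a^3,\qquad\|\mathbf g+\mathbf Hs\|=\tfrac M2a^2,\qquad\mathbf H\succeq-\tfrac M2aI.
$$

Taylor's formula and the assumed error bounds give

$$
\begin{aligned}
F(x+s)-F(x)&\le\mathbf g^\top s+\tfrac12s^\top\mathbf Hs+\alpha a+\tfrac\beta2a^2+\tfrac M6a^3,\\
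\|\nabla F(x+s)\|&\le\|\mathbf g+\mathbf Hs\|+\alpha+\beta a+\tfrac M2a^2,\\
\nabla^2F(x+s)&\succeq\mathbf H-(\beta+Ma)I.
\end{aligned}
$$

Substituting the three preceding relations proves (10) and (11). ∎

### C.3. The Proof of Theorem 4.3

Write $F:=\mathcal L_\lambda^*$, $a_t:=\|s_t\|$ and $r:=\sqrt{\epsilon/M}$. Then $\alpha=Mr^2/192$ and $\beta=Mr/48$. By Proposition 3.3(b) and Lemma 4.1, Lemma 4.2 applies at every iteration. By Proposition 3.3(a) and (9),

$$
F(x_0)-\inf F\le\Delta+2\bar\ell\kappa/\lambda\le3\Delta.\tag{15}
$$

**Termination.** If iteration $t$ does not stop, then $r<2a_t$, and (10) gives

$$
F(x_t)-F(x_{t+1})\ge\big(\tfrac1{12}-\tfrac1{48}-\tfrac1{48}\big)Ma_t^3=\tfrac M{24}a_t^3.
$$

If the first $n\ge1$ iterations do not stop, then summing and using (15) yields

$$
n\Big(\frac r2\Big)^3<\sum_{t<n}a_t^3\le\frac{72\Delta}M.\tag{16}
$$

Hence $n<576\,\Delta\sqrt M\epsilon^{-1.5}\le T$, so the stopping test is met within $T$ iterations.

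**Stationarity.** At the last iteration, $a_t\le r/2$. By (11),

$$
\|\nabla F(\hat x)\|\le\big(\tfrac14+\tfrac1{192}+\tfrac1{96}\big)Mr^2\le\epsilon,\qquad\nabla^2F(\hat x)\succeq-\big(\tfrac34+\tfrac1{48}\big)Mr\,I\succeq-\sqrt{M\epsilon}\,I.
$$

By Proposition 3.3(c) and (9), replacing $F$ by $\varphi$ changes the gradient by $\mathcal O(\epsilon)$ and the Hessian by $\mathcal O(\sqrt{M\epsilon})$. This proves the claim about $\hat x$.

**Oracle calls.** Iteration $t$ evaluates $\mathcal O(1)$ Hessians and $\mathcal O(1+K_t)$ gradients of $f$ and $g$. By (16), every step before the last has length $\mathcal O((\Delta/M)^{1/3})$. Therefore, uniformly in $t$,

$$
K_t=\mathcal O\Big(\sqrt\kappa\,\log\Big(2\kappa+\kappa\,\frac{R+(\Delta/M)^{1/3}}{\tilde\epsilon}\Big)\Big)=\tilde{\mathcal O}(\sqrt\kappa).\tag{17}
$$

There are at most $T$ iterations, which gives both counts. Substituting $M=\Theta(\bar\ell\kappa^5)$ gives the stated rates. ∎

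## D. The Proof of Theorem 5.1

Keep the notation $F,a_t,r$ of Appendix C.3, and note that (15) still holds. Put $b_t:=\bar\rho\|x_t-x_{\pi(t)}\|/M$. By Lemma 4.1 and Proposition 3.3(b), Lemma 4.2 applies at iteration $t$ with gradient error $Mr^2/576$ and Hessian error $Mr/288+Mb_t$.

**Termination.** Suppose that the first $n\ge1$ iterations do not stop, and let $\Sigma:=\sum_{t<n}a_t^3$. Since $\bar\rho/M\le1/(8m)$, the triangle inequality and the convexity of the cube give

$$
b_t^3\le\frac1{8^3m}\sum_{i=\pi(t)}^{t-1}a_i^3.
$$

Each index $i$ occurs for fewer than $m$ values of $t$. Summing over $t$, and then applying Hölder's inequality, we obtain

$$
\sum_{t<n}b_t^3\le\frac\Sigma{512},\qquad\sum_{t<n}a_t^2b_t\le\frac\Sigma8.\tag{18}
$$

For $t<n$ the test (12) fails, so

$$
r<\tfrac{288}{287}\big(\tfrac5{4\sqrt2}a_t+b_t\big)\le2\max\{a_t,b_t\}.
$$

Hence $r^3<8(a_t^3+b_t^3)$ and $r^2a_t+ra_t^2\le6(a_t^3+b_t^3)$. Inequality (10) now gives

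$$
F(x_t)-F(x_{t+1})\ge M\Big(\frac{a_t^3}{12}-\frac{a_t^3+b_t^3}{96}-\frac{a_t^2b_t}2\Big).
$$

Sum over $t<n$ and use (15) and (18):

$$
3\Delta\ge M\Sigma\Big(\frac1{12}-\frac{513}{96\cdot512}-\frac1{16}\Big)\ge\frac{M\Sigma}{100}.
$$

Thus $\Sigma\le300\Delta/M$ and $nr^3<9\Sigma\le2700\Delta/M$. It follows that $n<T$.

**Stationarity.** When (12) holds, $a_t\le\sqrt2\,r$ and $b_t\le r$. By (11), $\hat x$ is then a $(4\epsilon,4\sqrt{M\epsilon})$-SOSP of $F$. Proposition 3.3(c) transfers this to $\varphi$ as in Appendix C.3.

**Oracle calls.** The bound on $\Sigma$ shows that every step before the last has length $\mathcal O((\Delta/M)^{1/3})$, so (17) holds again. Hessians are evaluated in at most $\lceil T/m\rceil$ iterations. Both counts follow. ∎
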